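# A short convergence proof for the directional search in semi-infinite branch-and-bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marendet, Goldsztejn, Chabert and Jermann compute upper bounds for semi-infinite problems by moving an infeasible point along a direction obtained from sampled gradients. Their main theorem concerns smooth inequality constraints and a sequence of boxes that shrinks to a minimizer satisfying the Mangasarian-Fromovitz constraint qualification. It states that, if the parameter pavings converge, this step eventually yields strictly feasible points that tend to the minimizer. The original proof goes through three lemmas and Clarke's calculus of generalized gradients. We prove the whole theorem with no auxiliary lemma, from the Bolzano-Weierstrass theorem and the mean value theorem in one variable.

*Keywords:* Semi-infinite programming, branch-and-bound, upper bounding, constraint qualification

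## 1. Introduction

We consider the semi-infinite program (SIP)

$$\min_{g(x)\le 0} f(x), \qquad g(x):=\max_{y\in Y}\tilde g(x,y), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous, $Y\subseteq\mathbb R^m$ is a compact box or a finite union of such boxes, and both $\tilde g$ and $\nabla_x\tilde g$ are continuous on $\mathbb R^n\times Y$. Allowing a union covers the case of several inequality constraints, since one coordinate of $y$ can serve as a constraint index. As in the convergence analysis of [9], there are no equality constraints, and the feasible set lies in a bounded box $[x^0]$.

The function $g$ is continuous, because $\tilde g$ is uniformly continuous on compact sets. It need not be differentiable, and infinitely many parameters may be active at a solution.

**Example 1.** *Let $f(x)=x_2$, $Y=[-1,1]$ and $\tilde g(x,y)=yx_1+x_2^2-x_2$, so that $g(x)=|x_1|+x_2^2-x_2$. The unique global minimizer is $x_*=0$. At this point $g$ has a kink and every $y\in Y$ is active.*

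Deterministic methods for nonconvex SIPs are surveyed in [5]. A branch-and-bound method needs feasible points close to a minimizer in order to close the gap between its bounds. For finitely many smooth inequalities, Kirst, Stein and Steuermann [8] obtain such points by a discretized line search along a direction computed by linear programming. Other convergent upper bounding procedures rely on Miranda's theorem [6] or on a restriction of the right-hand side [7]. Outside branch-and-bound, fast iterative methods for infinite systems of inequalities were studied by Mayne and Polak [10].

Marendet, Goldsztejn, Chabert and Jermann [9] adapted the search of [8] to SIPs. They sample gradients on a paving of the parameter set and replace the line search by one explicit step. Their main result, Theorem 20 of [9], says that this step eventually succeeds near a minimizer satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ), provided that the pavings converge. Its proof linearizes the nonsmooth function $g$ using Clarke's generalized gradient [2, 3]. We know of no other proof.

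The present paper gives a shorter proof, in which $g$ is never linearized. If the step fails, then some smooth constraint $\tilde g(\cdot,y_k)$ is nonnegative at its endpoint. We compare the slope of that single constraint with the slope at a nearby sample. A failure forces a fixed gap between the two slopes, whereas continuity makes the gap vanish.

Freezing a parameter chosen at the *end* of a step is a classical device. It appears in the usual proof of Danskin's theorem [4] and in the analysis of max functions in [11]. Our contribution is to show that it replaces all the nonsmooth and set-valued analysis behind Theorem 20 of [9]. The algorithm and the theorem are due to the authors of [9].

Section 2 fixes the definitions. Section 3 contains the proofs, the main one being that of Theorem 4. Section 4 compares it with the original.

## 2. Background

This section recalls the setting of [9]. We use the maximum norm, with closed unit ball $B$. As in Theorem 20 of [9], all computations, including evaluations of $g$, are exact.

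### 2.1. Boxes and parameter pavings

The width $\operatorname{wid}[x]$ of a box is the length of its longest edge. A sequence of nested nonempty boxes whose widths tend to zero is called *exhaustive*, and its *limit* is the unique point common to its boxes. An *interval extension* $[f]$ of $f$ maps each box to an interval containing the values of $f$ on that box. It is *convergent* if the widths of these intervals tend to zero along every exhaustive sequence.

The set of parameter maximizers at $x$ is

$$y^*_x:=\{y\in Y:\tilde g(x,y)=g(x)\},$$

which is nonempty and compact. Each box $[x]$ carries a *paving* $\mathcal Y_{[x]}$, that is, a finite set of parameter boxes, whose union satisfies

$$y^*_x\subseteq\textstyle\bigcup\mathcal Y_{[x]}\subseteq Y\qquad\text{for all }x\in[x]. \tag{2}$$

When $[x]$ is reduced, its paving is *refined* by splitting, shrinking or deleting boxes while preserving (2). The refinement is *convergent* if, for every exhaustive sequence $([x_k])$ with limit $x_\infty$, the successive pavings $\mathcal Y_k:=\mathcal Y_{[x_k]}$ satisfy

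$$\max_{[y]\in\mathcal Y_k}\operatorname{wid}[y]\to0, \tag{3}$$

$$\max_{y\in\bigcup\mathcal Y_k}\operatorname{dist}(y,y^*_{x_\infty})\to0. \tag{4}$$

Conditions (2), (3) and (4) are conditions (9), (12) and (13) of [9]. They are hypotheses of the theorem, both there and here.

### 2.2. Directional search

Fix $\sigma\in(0,1)$. Given a box $[x_k]$, choose any two points $\hat x_k,\tilde x_k\in[x_k]$. Choose also one sample in each box of $\mathcal Y_k$, and let $S_k$ be the set of these samples. Define

$$m_k(u):=\max_{s\in S_k}\nabla_x\tilde g(\hat x_k,s)^Tu,\qquad \alpha_k:=\min_{u\in B}m_k(u), \tag{5}$$

and let $u_k\in B$ be any point where the minimum is attained.

If the base point $\tilde x_k$ is feasible, the search returns it. Otherwise, provided that $\alpha_k<0$, it computes

$$t_k:=-\frac{g(\tilde x_k)}{\sigma\alpha_k},\qquad z_k:=\tilde x_k+t_ku_k, \tag{6}$$

and returns $z_k$ if this point is feasible. Note that $z_k$ may lie outside $[x_k]$.

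A feasible point $x_*$ satisfies the *MFCQ* if there is a direction $u_*\in B$ such that

$$\alpha_*:=\max_{y\in y^*_{x_*}}\nabla_x\tilde g(x_*,y)^Tu_*<0. \tag{7}$$

**Remark 2.** *The normalization $u_*\in B$ is obtained by scaling. It is implicit in [9], whose proof also uses $u_*$ as a competitor in the minimization (5).*

### 2.3. Generic branch-and-bound algorithm

The algorithm maintains a list of boxes, initially $\{[x^0]\}$. Each box has a lower bound $\ell([x])\ge\inf[f]([x])$, which does not exceed the optimal value if the box contains a global minimizer.

An iteration removes from the list a box with the smallest lower bound, runs the directional search on it, and bisects it at the midpoint of a longest edge. Each half may be contracted, receives a refined paving, and joins the list unless it is rejected. Contraction and rejection never remove a global minimizer. A box is rejected, in particular, when $\inf[\tilde g]([x],[y])>0$ for some $[y]\in\mathcal Y_{[x]}$.

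The upper bound is the least objective value of the feasible points returned so far. We let the algorithm run with no stopping criterion.

## 3. Convergence of the algorithm

Theorem 20 of [9] is stated along an exhaustive sequence that converges to the minimizer. The existence of this sequence is taken there from [8]. For completeness, Section 3.1 gives the standard argument for it. Section 3.2 proves the theorem itself and can be read independently.

### 3.1. Existence of a convergent branch

We use König's lemma: an infinite rooted tree whose nodes have finitely many children has an infinite branch.

**Proposition 3.** *Suppose that (1) is feasible and that $[f]$, $[\tilde g]$ and the refinement are convergent. Then the algorithm selects an exhaustive sequence of boxes whose limit is a global minimizer.*

*Proof.* The feasible set is compact, so a global minimizer exists. It always belongs to some box of the list. Hence the list is never empty, and the selected boxes form an infinite tree. Let $([x_k])$ be an infinite branch. If its widths stayed above some $w>0$, each bisection would decrease the sum of the edge lengths by at least $w/2$, which is impossible. The branch is therefore exhaustive, with some limit $x_\infty$.

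By the selection rule, $\inf[f]([x_k])$ is at most the optimal value. Since $[f]$ is convergent, the same holds for $f(x_\infty)$.

Now take $y\in y^*_{x_\infty}$. By (2), every $\mathcal Y_k$ has a box containing $y$, and by König's lemma these boxes $[y_k]$ can be chosen nested. Their widths tend to zero by (3), so $\inf[\tilde g]([x_k],[y_k])\to\tilde g(x_\infty,y)=g(x_\infty)$. No $[x_k]$ was rejected, so $g(x_\infty)\le0$. Thus $x_\infty$ is a global minimizer. □

### 3.2. Convergence of the upper bounds

The next statement is Theorem 20 of [9] when $x_*$ is the unique global minimizer. Only the feasibility of $x_*$ is needed.

**Theorem 4.** *Let $([x_k])$ be an exhaustive sequence whose limit $x_*$ is feasible and satisfies the MFCQ (7). Suppose that the refinement is convergent, that $\sigma\in(0,1)$, and that $g(\tilde x_k)>0$ for all $k$. Then there is $K$ such that*

$$2\alpha_k\le\alpha_*\quad\text{and}\quad g(z_k)<0\qquad\text{for all }k\ge K.$$

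*Moreover, $z_k\to x_*$.*

*Proof.* Both $\hat x_k$ and $\tilde x_k$ tend to $x_*$. Since $g(x_*)\le0<g(\tilde x_k)$, continuity gives $g(\tilde x_k)\to g(x_*)=0$.

*The step tends to zero.* Suppose that $2\alpha_k>\alpha_*$ for infinitely many $k$. For these $k$, choose $s_k\in S_k$ attaining the maximum in $m_k(u_*)$, so that

$$\alpha_*/2<\alpha_k\le m_k(u_*)=\nabla_x\tilde g(\hat x_k,s_k)^Tu_*.$$

Along a subsequence, $s_k$ tends to a point $s$, which belongs to $y^*_{x_*}$ by (4). In the limit, $\alpha_*/2\le\nabla_x\tilde g(x_*,s)^Tu_*\le\alpha_*$, which contradicts $\alpha_*<0$. Hence $\alpha_k\le\alpha_*/2<0$ for all large $k$. By (6), $t_k$ is then defined and positive, $t_k\to0$, and $z_k\to x_*$.

*The step reaches strict feasibility.* Suppose that $g(z_k)\ge0$ for infinitely many $k$. For these $k$, choose $y_k\in Y$ with $\tilde g(z_k,y_k)\ge0$, and pass to a subsequence along which $y_k$ tends to some $y\in Y$. Then $\tilde g(x_*,y)\ge0=g(x_*)$, so $y\in y^*_{x_*}$. By (2), $y$ lies in a box of each $\mathcal Y_k$. By (3), the sample $s'_k\in S_k$ of that box tends to $y$.

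The mean value theorem, applied to $t\mapsto\tilde g(\tilde x_k+tu_k,y_k)$ on $[0,t_k]$, gives a point $\xi_k$ between $\tilde x_k$ and $z_k$ such that

$$\nabla_x\tilde g(\xi_k,y_k)^Tu_k=\frac{\tilde g(z_k,y_k)-\tilde g(\tilde x_k,y_k)}{t_k}\ \ge\ \frac{-g(\tilde x_k)}{t_k}=\sigma\alpha_k. \tag{8}$$

On the other hand, $\nabla_x\tilde g(\hat x_k,s'_k)^Tu_k\le m_k(u_k)=\alpha_k$. Subtracting this from (8), we obtain

$$\big(\nabla_x\tilde g(\xi_k,y_k)-\nabla_x\tilde g(\hat x_k,s'_k)\big)^Tu_k\ \ge\ (1-\sigma)|\alpha_k|\ \ge\ \tfrac12(1-\sigma)|\alpha_*|>0. \tag{9}$$

Both gradients tend to $\nabla_x\tilde g(x_*,y)$ and $u_k\in B$, so the left-hand side tends to zero. This is a contradiction. □

The convergence of the upper bounds follows, with no assumption on the sign of $g(\tilde x_k)$.

**Corollary 5.** *Under the hypotheses of Proposition 3, suppose that every global minimizer satisfies the MFCQ. Then the upper bound converges to the optimal value of (1).*

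*Proof.* Take the sequence given by Proposition 3, with limit $x_*$. If infinitely many base points $\tilde x_k$ are feasible, the search returns them, and they tend to $x_*$. Otherwise, Theorem 4 applies to a tail of the sequence, and the search returns points $z_k\to x_*$. In both cases the returned objective values tend to $f(x_*)$ along a subsequence. The upper bound is nonincreasing and at least $f(x_*)$, so it tends to $f(x_*)$. □

The gap in (9) comes from the factor $1-\sigma$. The following example shows that this margin is necessary.

**Example 6.** *In Example 1, the MFCQ holds with $u_*=(0,1)^T$ and $\alpha_*=-1$. Let $r=2^{-k}$, $[x_k]=rB$ and $\hat x_k=\tilde x_k=(0,-r)^T$. Pave $Y$ by intervals of length $r$, sampled at their midpoints. There are samples of both signs, so $u_k=(0,1)^T$ and $\alpha_k=-(1+2r)$. Also $g(\tilde x_k)=r+r^2$. Therefore*

$$z_k=\Big(0,\ \frac{r(1-8r)}{9(1+2r)}\Big)^T\ \text{ if }\sigma=0.9,\qquad z_k=\Big(0,\ \frac{-r^2}{1+2r}\Big)^T\ \text{ if }\sigma=1.$$

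*The first point is strictly feasible as soon as $r<1/8$. The second is infeasible for every $k$.*

## 4. Comparison with the original proof

The proof in [9] rests on three lemmas, none of which is used or reproved above.

- Lemma 17 of [9] shows that the sets of sampled gradients converge in the Hausdorff distance, using the continuity of the set extension of $\nabla_x\tilde g$. Here, each half of the proof follows a single sequence of samples.
- Lemma 18 of [9] bounds $g$ by an approximate linear model. It needs the mean value theorem for Lipschitz functions, the upper semicontinuity of the generalized gradient, and Clarke's formula for the generalized gradient of a maximum [2, 3]. Here, only the smooth function $\tilde g(\cdot,y_k)$ is expanded, in (8).
- Lemma 19 of [9] passes to the limit in maxima over varying sets. Here, only the limit of one scalar product is required.

The comparison $\alpha_k\le m_k(u_*)$ is the one step retained from [9]. The main saving comes from the inequality $\tilde g(\tilde x_k,y_k)\le g(\tilde x_k)$ in (8). It holds whether or not $y_k$ is a maximizer at the base point, so there is no need to follow how the maximizers of $\tilde g$ change along the step.

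Limits of discretized max functions are also studied in the recent work [1], on penalty methods. That work uses generalized gradients and addresses the convergence of stationary points.

## 5. Conclusion

Under the MFCQ and a convergent paving refinement, the success of the directional search of [9] follows from two subsequence extractions and one application of the classical mean value theorem. The proof also separates the roles of the hypotheses. Condition (4) and the MFCQ keep the computed slope away from zero. Conditions (2) and (3) place a sample near any parameter that could obstruct feasibility. The choice $\sigma<1$ absorbs the difference between the true slope and the sampled one.
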